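\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{assumpA}{Assumption}
\renewcommand{\theassumpA}{A\arabic{assumpA}}
\newtheorem{assumpB}{Assumption}
\renewcommand{\theassumpB}{B\arabic{assumpB}}

\newcommand{\PP}{\bm{P}}
\newcommand{\EE}{\bm{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\Fi}{\overline{F}^{-1}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\bf\Large Heavy-tailed $p$-value combinations at fixed significance levels\\ under Gaussian dependence that is weak only on average}
\end{center}
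\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The robustness of heavy-tailed $p$-value combinations to dependence is usually justified by letting the significance level tend to zero. At a fixed level, critical values are taken from stable laws derived under independence, and it has been unclear how much dependence these values tolerate. This paper considers equally weighted combinations of $n\to\infty$ jointly Gaussian $Z$-tests, assuming only that the average of the squared correlations is at most $n^{-\delta}$ for some $\delta>0$. Within this class, independence is shown to be asymptotically least favorable at every fixed level, for the harmonic mean $p$-value and for all nonnegative regularly varying calibrators of index below one. In particular, the Landau-adjusted harmonic mean test is asymptotically valid. For indices below one and for the max-combination statistic, every limit law is the independent one up to a factor in $[0,1]$. This extends the classical limit theory of Gaussian maxima to arrays with no stationarity, no mixing, and no bound on individual correlations. Validity fails in the same class for the one-sided Cauchy combination test. It also fails for the harmonic mean if $n^{-\delta}$ is replaced by any negative power of $\log n$.
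\\
\textit{key words}: Ehrhard's inequality; Extreme value theory; Harmonic mean $p$-value; P-value combination; Stable distribution.
\end{abstract}

\section{Introduction}

A heavy-tailed combination test transforms each $p$-value to a heavy-tailed variable and adds the results. The harmonic mean $p$-value (HMP) of Wilson (2019) and the Cauchy combination test of Liu and Xie (2020) are the best-known examples. Their appeal is that a critical value computed under independence seems usable under dependence. Most of the supporting theory concerns a significance level $\alpha$ that tends to zero. See Fang et al.\ (2023), Gui, Jiang and Wang (2023), Gui et al.\ (2025), and Chakraborty et al.\ (2025).

Rho (2024) placed these tests in extreme value theory and distinguished combining functions that are {\it tail-precise} from those that are {\it asymptotically precise}, that is, have the right worst-case size at every fixed level as the number $n$ of tests grows. Section 6 of that paper shows why the distinction matters: even under independence, the tail approximation for the HMP requires $\alpha\log n$ to be small. For levels such as $0.05$, Rho therefore recommends a Pareto calibrator of index below one, or Wilson's adjustment based on the Landau distribution. Both recommendations rest on the generalized central limit theorem for independent tests and on simulation. Some restriction on dependence is needed, since Goeman et al.\ (2019) observed that the adjusted HMP over-rejects for equicorrelated $Z$-tests. The correction of Vovk and Wang (2020) covers arbitrary dependence, but it raises the critical value for the average of the reciprocal $p$-values from about $\log n+1/\alpha$ to about $(\log n)/\alpha$.

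The fixed-level results that we know of prescribe how the dependence is arranged. Ling and Rho (2022) assume mixing and short-range tail independence. Davis and Hsing (1995) allow extremes to cluster in a stationary sequence under mixing-type conditions. For Gaussian maxima, Berman (1964) and Hsing, H\"usler and Reiss (1996) assume stationarity and a decay of the correlation with the lag. Ota (2026) gives a sharp analysis of the one-sided Cauchy test in the equicorrelated model. See also Yang and Xue (2026) for recent asymptotic theory with many dependent $p$-values. However, heavy-tailed combinations are meant for users who do not know how the dependence is arranged.

This paper assumes that the test statistics are jointly Gaussian and that their {\it average} squared correlation is at most $n^{-\delta}$, where $\delta>0$ may be arbitrarily small. We make three contributions, all for equal weights. First, we prove that independence is asymptotically least favorable in this class, for the HMP and for nonnegative calibrators of index below one. Their stable calibrations are therefore asymptotically precise. Second, we find all limit laws of the sum-combination statistics of index below one and of the max-combination statistic. Both results come from a structural fact about Gaussian extremes: a cluster of small $p$-values is either unboundedly large or consists of nearly identical tests. Third, we mark the limits of the first result. It fails for Pareto indices above one, for the one-sided Cauchy test, and for the HMP when the average squared correlation decays only like a power of $\log n$.

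The proofs borrow several tools. The use of Ehrhard's (1983) inequality to control the law of a convex function follows Gozlan et al.\ (2017) and Paouris and Valettas (2018). To localize it, we adapt the small-set expansion argument of Arora, Barak and Steurer (2015) and Steurer (2010). We also use random hyperplane hashing (Charikar, 2002) and the generator approach to Stein's method (Barbour, 1988), developed for non-integrable stable laws by Chen et al.\ (2022).

Section \ref{sec:setup} introduces the statistics and assumptions. Section \ref{sec:main} states the main results, and Section \ref{sec:cluster} presents the cluster theorem behind them. Section \ref{sec:choice} gives the counterexamples and discusses the choice of calibrator. The proofs are in the Appendices.

We write $\PP$ and $\EE$ for probability and expectation, $\II$ for an indicator, and $\Rightarrow$ for convergence in distribution. The standard normal density, distribution function and survival function are $\phi$, $\Phi$ and $\Pb$. Limits are taken as $n\to\infty$ unless otherwise stated.

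\section{Combination tests and the mean squared correlation}\label{sec:setup}

For an $n\times n$ correlation matrix $\Sigma=(\rho_{ij})$, possibly singular, and for $\delta\in(0,1]$, define
$$r(\Sigma)=\frac1{n^2}\sum_{i,j=1}^n\rho_{ij}^2,\qquad \mathcal{C}_n(\delta)=\{\Sigma:\ r(\Sigma)\le n^{-\delta}\}.$$
Averages of this kind are known to govern the empirical distribution of correlated $Z$-values (Efron, 2010; Azriel and Schwartzman, 2015). Here they will govern the extremes. All probabilities are computed under the global null.

\begin{assumpB}\label{B}
The statistics $(Z_1,\dots,Z_n)$ follow $N(0,\Sigma)$ with $\Sigma\in\mathcal{C}_n(\delta)$, where $\delta$ does not depend on $n$. The $p$-values are either all one-sided, $U_i=\Pb(Z_i)$, or all two-sided, $U_i=2\Pb(|Z_i|)$.
\end{assumpB}

\begin{example}
Since $r(\Sigma)\le\lambda_{\max}(\Sigma)/n$, Assumption \ref{B} holds whenever the largest eigenvalue is at most $n^{1-\delta}$. This includes independent blocks of size up to $n^{1-\delta}$ with arbitrary correlation inside each block. For some $\delta$ and all large $n$, it also holds for stationary sequences whose correlations decay like any negative power of the lag, and for all pairwise comparisons among independent means of equal variance. It excludes a common factor of fixed strength, such as the model of Goeman et al.\ (2019).
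\end{example}

Given a distribution function $F$ with inverse survival function, or {\it calibrator}, $\Fi$, the sum-combination statistic is
$$S_F=\frac1n\sum_{i=1}^n\Fi(U_i).$$
For nonnegative calibrators it equals the max-cumulative-sum statistic of Rho (2024). The max-combination statistic is a function of $\min_iU_i$. We consider two families of calibrators.

\begin{assumpA}\label{A1}
$F$ is concentrated on $[0,\infty)$, and $\overline F$ is regularly varying with exponent $-\gamma$, where the index $\gamma$ lies in $(0,1)$.
\end{assumpA}

\begin{assumpA}\label{A2}
For some $c_0>0$, the function $\Fi(u)-c_0/u$ is integrable on $(0,1)$. We call its integral $c_1$ and set $\gamma=1$.
\end{assumpA}

Assumption \ref{A2} covers the HMP, for which $\Fi(u)=1/u$, as well as the half-Cauchy and truncated Cauchy calibrators. It does not cover the Cauchy calibrator.

Let $\zeta_1>\zeta_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $y^{-2}dy$, and put
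$$L_\gamma=\sum_k\zeta_k^{1/\gamma}\quad(0<\gamma<1),\qquad L_1=\lim_{\epsilon\downarrow0}\Big(\sum_{k:\,\zeta_k>\epsilon}\zeta_k-\log\frac1\epsilon\Big).$$
For $\gamma<1$, $L_\gamma$ is positive stable, with $\EE e^{-\lambda L_\gamma}=\exp\{-\Gamma(1-\gamma)\lambda^\gamma\}$. The variable $L_1$ has a Landau distribution, with a positive density on $\mathbb{R}$ and $\PP(|L_1|>t)=O(1/t)$. Define
$$\widetilde S_F=\frac{nS_F}{\Fi(1/n)}\quad\text{under Assumption \ref{A1}},\qquad \widetilde S_F=\frac{S_F-c_1}{c_0}-\log n\quad\text{under Assumption \ref{A2}}.$$
For independent tests, the generalized central limit theorem gives $\widetilde S_F\Rightarrow L_\gamma$. The corresponding combined $p$-value is
$$T_F=\overline G_\gamma(\widetilde S_F),\qquad \overline G_\gamma(t)=\PP(L_\gamma>t).$$
For Pareto calibrators this is the Landau-adjusted HMP of Wilson (2019) when $\gamma=1$, and the generalized mean test of Wilson (2020) when $\gamma<1$.

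\section{A diverging number of tests at a fixed level}\label{sec:main}

\begin{theorem}\label{thm:valid}
Suppose that Assumption \ref{B} holds and that $F$ satisfies Assumption \ref{A1} or \ref{A2}. Then
$$\lim_{n\to\infty}\ \sup_{\Sigma\in\mathcal{C}_n(\delta)}\ \sup_{t\in\mathbb{R}}\ \big\{\PP_\Sigma(S_F>t)-\PP_{\rm indep}(S_F>t)\big\}=0.$$
Consequently, for every $\alpha\in(0,1)$,
$$\lim_{n\to\infty}\ \sup_{\Sigma\in\mathcal{C}_n(\delta)}\PP_\Sigma(T_F\le\alpha)=\alpha.$$
\end{theorem}

In the terminology of Rho (2024), $T_F$ is an asymptotically precise combining function for the whole class. The test does not use $\Sigma$ or $\delta$. For indices below one and for the maximum, the effect of dependence reduces to one number.

\begin{theorem}\label{thm:limit}
Let Assumption \ref{B} hold for a sequence $\Sigma_n$, and let $F$ satisfy Assumption \ref{A1}. Every subsequence has a further subsequence along which, for some constants $\theta_\gamma,\theta\in[0,1]$,
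\begin{enumerate}[{\normalfont(i)}]
\item $\widetilde S_F\Rightarrow\theta_\gamma^{1/\gamma}L_\gamma$;
\item $\PP(n\min_iU_i\le x)\to1-e^{-\theta x}$ for all $x>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) says that $\max_iZ_i$, normalized as under independence, can only converge to a shifted Gumbel law or escape to $-\infty$. Thus $\theta$ acts as an extremal index, although the tests have no order and no stationarity. For $\delta<1$, every value in $[0,1]$ occurs, as one sees by arranging a proportion of the tests in slowly growing groups of identical copies. Values strictly between 0 and 1 also arise without copies, in the critical generalized random energy model (Bovier and Kurkova, 2004).
\end{remark}

\section{Clusters of small $p$-values}\label{sec:cluster}

The usual route to a Poisson or stable limit bounds the expected number of correlated pairs that are extreme together. Under Assumption \ref{B} this number can be a positive power of $n$. We instead condition on one small $p$-value and examine its neighbors.

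\begin{theorem}\label{thm:cluster}
Let Assumption \ref{B} hold with one-sided $p$-values. Put $\eta=\delta/200$, and fix $q\ge1$ and $\kappa\in(0,1)$. Choose $I$ uniformly from $\{1,\dots,n\}$, and draw the $p$-values from their conditional law given $U_I=1/n$. Let
$$J_*=\sum_{j:\ \rho_{Ij}\ge\eta}(nU_j)^{-q},\qquad J_\kappa=\sum_{j:\ \eta\le\rho_{Ij}\le1-\kappa}(nU_j)^{-q}.$$
Then $\PP(J_*\le K,\ J_\kappa>\epsilon)\to0$ for all fixed $K,\epsilon>0$.
\end{theorem}

Hence a cluster of bounded size consists of tests whose correlation with test $I$ tends to one. Such a cluster rescales in proportion to $1/U_I$, which is the source of the stable limits. For one-sided $p$-values and $q=1/\gamma$, the proof of Theorem \ref{thm:limit} gives $\theta_\gamma=\lim\EE J_*^{\gamma-1}$.

The case $\gamma=1$ is more delicate, because large clusters can increase the spread of $S_F$. Informally, such clusters also move part of the centering $\log n$ onto events too rare to be seen. The proof shows that this downward shift always outweighs the extra spread.

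\section{The choice of calibrator at a fixed level}\label{sec:choice}

\begin{example}
The restriction $\gamma\le1$ is needed. Use each of $n/2$ independent tests twice, so that $r(\Sigma)=2/n$, and take a Pareto calibrator with $\gamma>1$. The centered and normalized sum converges to $2^{1-1/\min(\gamma,2)}$ times its limit under independence. The test therefore over-rejects at every level whose limiting critical value is positive.
\end{example}

The next two results use $k$ independent blocks of $m$ tests each, with $n=km$ and $m\to\infty$. For test $i$ in block $l$,
\begin{equation}\label{eq:block}
Z_i=\sqrt\rho\,Y_l+\sqrt{1-\rho}\,\varepsilon_i,
\end{equation}
where all $Y_l$ and $\varepsilon_i$ are independent standard normal variables. Here $r(\Sigma)\le1/k$. With the Cauchy calibrator and one-sided tests, the shifts from the two tails cancel and only the extra spread remains.

\begin{proposition}\label{prop:cauchy}
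Fix $0<\delta<\rho<1$ and take $k=\lceil m^{\delta/(1-\delta)}\rceil$ in \eqref{eq:block}, so that $\Sigma\in\mathcal{C}_n(\delta)$. For one-sided $p$-values, $n^{-1}\sum_i\cot(\pi U_i)$ converges in distribution to $1/\rho$ times a standard Cauchy variable. At level $\alpha<1/2$, the Cauchy combination test thus has limiting size $\pi^{-1}\arctan\{\tan(\pi\alpha)/\rho\}>\alpha$.
\end{proposition}

For $\rho=0.2$ and $\alpha=0.05$, this size is about $0.21$. In the same model the adjusted HMP is asymptotically valid by Theorem \ref{thm:valid}. The HMP does, however, need more than $r(\Sigma)\to0$.

\begin{proposition}\label{prop:log}
Let $\Fi(u)=1/u$. For every $A>0$ there are $c>0$ and a sequence of models \eqref{eq:block}, with $\rho\to0$ and $r(\Sigma)\le(\log n)^{-A}$, such that
$$\liminf\ \PP\big(S_F>\log n+(\log n)^{1/3}\big)\ge c$$
for one-sided and for two-sided $p$-values. Hence the adjusted HMP asymptotically over-rejects at every level $\alpha<c$.
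\end{proposition}

These results suggest the following for a large number of $Z$-tests with no pervasive common factor.
\begin{enumerate}
\item The Landau-adjusted HMP and the stable calibrations with $\gamma<1$ need no asymptotic correction for dependence. For the Pareto calibrator with $\gamma=1/2$, the simpler rule $\widetilde S_F>\alpha^{-2}$ used by Rho (2024) is also covered. Its limiting worst-case size is $\PP(L_{1/2}>\alpha^{-2})=2\Phi(\alpha\sqrt{\pi/2})-1\le\alpha$.
\item For one-sided tests, the Cauchy calibrator should be replaced by one with a thin left tail, together with its Landau calibration.
\end{enumerate}

\begin{remark}
Our results concern equal weights, joint normality and fixed $\alpha$. They give no rate, and the convergence may be slow. For $\gamma=1$ we prove a stochastic upper bound but do not identify the limit laws. We do not settle rates of decay of $r(\Sigma)$ between those of Proposition \ref{prop:log} and Assumption \ref{B}, nor the case of the two-sided Cauchy test.
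\end{remark}

\begin{thebibliography}{99}\small
\bibitem{abs} Arora, S., B. Barak, and D. Steurer (2015). Subexponential algorithms for unique games and related problems. {\em Journal of the ACM} 62(5), article 42.
\bibitem{as} Azriel, D. and A. Schwartzman (2015). The empirical distribution of a large number of correlated normal variables. {\em Journal of the American Statistical Association} 110, 1217--1228.
\bibitem{ba} Barbour, A. D. (1988). Stein's method and Poisson process convergence. {\em Journal of Applied Probability} 25A, 175--184.
\bibitem{be} Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. {\em Annals of Mathematical Statistics} 35, 502--516.
\bibitem{bk} Bovier, A. and I. Kurkova (2004). Derrida's generalised random energy models 1: models with finitely many hierarchies. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 40, 439--480.
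\bibitem{cg} Chakraborty, P., F. R. Guo, K. Shedden, and S. Stoev (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.
\bibitem{ch} Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. {\em Proceedings of the 34th ACM Symposium on Theory of Computing}, 380--388.
\bibitem{cn} Chen, P., I. Nourdin, L. Xu, X. Yang, and R. Zhang (2022). Non-integrable stable approximation by Stein's method. {\em Journal of Theoretical Probability} 35, 1137--1186.
\bibitem{dh} Davis, R. A. and T. Hsing (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. {\em Annals of Probability} 23, 879--917.
\bibitem{ef} Efron, B. (2010). Correlated $z$-values and the accuracy of large-scale statistical estimates. {\em Journal of the American Statistical Association} 105, 1042--1055.
\bibitem{eh} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. {\em Mathematica Scandinavica} 53, 281--301.
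\bibitem{fa} Fang, Y., C. Chang, Y. Park, and G. C. Tseng (2023). Heavy-tailed distribution for combining dependent $p$-values with asymptotic robustness. {\em Statistica Sinica}. arXiv:2103.12967.
\bibitem{go} Goeman, J. J., J. D. Rosenblatt, and T. E. Nichols (2019). The harmonic mean $p$-value: Strong versus weak control, and the assumption of independence. {\em Proceedings of the National Academy of Sciences} 116, 23382--23383.
\bibitem{gm} Gozlan, N., M. Madiman, C. Roberto, and P.-M. Samson (2017). Deviation inequalities for convex functions motivated by the Talagrand conjecture. {\em Zapiski Nauchnykh Seminarov POMI} 457, 168--182.
\bibitem{g1} Gui, L., Y. Jiang, and J. Wang (2023). Aggregating dependent signals with heavy-tailed combination tests. arXiv:2310.20460.
\bibitem{g2} Gui, L., T. Mao, J. Wang, and R. Wang (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.
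\bibitem{hh} Hsing, T., J. H\"usler, and R.-D. Reiss (1996). The extremes of a triangular array of normal random variables. {\em Annals of Applied Probability} 6, 671--686.
\bibitem{lr} Ling, X. and Y. Rho (2022). Stable combination tests. {\em Statistica Sinica} 32, 641--644.
\bibitem{lx} Liu, Y. and J. Xie (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. {\em Journal of the American Statistical Association} 115, 393--402.
\bibitem{ot} Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.
\bibitem{pv} Paouris, G. and P. Valettas (2018). A Gaussian small deviation inequality for convex functions. {\em Annals of Probability} 46, 1441--1454.
\bibitem{rh} Rho, Y. (2024). Heavy-tailed $p$-value combinations from the perspective of extreme value theory. arXiv:2402.03197.
\bibitem{st} Steurer, D. (2010). Subexponential algorithms for $d$-to-1 two-prover games and for certifying almost perfect expansion. Manuscript.
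\bibitem{vw} Vovk, V. and R. Wang (2020). Combining $p$-values via averaging. {\em Biometrika} 107, 791--808.
\bibitem{w1} Wilson, D. J. (2019). The harmonic mean $p$-value for combining dependent tests. {\em Proceedings of the National Academy of Sciences} 116, 1195--1200.
\bibitem{w2} Wilson, D. J. (2020). Generalized mean $p$-values for combining dependent tests: comparison of generalized central limit theorem and robust risk analysis. {\em Wellcome Open Research} 5.
\bibitem{yx} Yang, H. and L. Xue (2026). Asymptotic theory for combining dependent $p$-values for global hypothesis testing. arXiv:2609.30744.
\end{thebibliography}

\appendix
\section*{APPENDICES}

\section{Reductions and notation}

We work with an arbitrary sequence $\Sigma_n\in\mathcal{C}_n(\delta)$, which gives uniformity over the class. Put
$$\Lambda=\log n,\qquad q=1/\gamma,\qquad \xi_j=\frac1{nU_j},\qquad W=\sum_j\xi_j^q .$$
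The letters $c$ and $C$ denote positive constants that do not depend on $n$, and inequalities are asserted for large $n$.

{\it Reduction to Pareto calibrators.} Under Assumption \ref{A1}, $\PP(\min_iU_i<\epsilon/n)\le\epsilon$, and
$$\EE\sum_i\Big|\frac{\Fi(U_i)}{\Fi(1/n)}-\xi_i^q\Big|\,\II\{U_i\ge\epsilon/n\}=\int_\epsilon^n\Big|\frac{\Fi(x/n)}{\Fi(1/n)}-x^{-q}\Big|\,dx\to0$$
by Potter's bounds. Thus $\widetilde S_F=W+o_P(1)$. Next, the Hermite expansion gives $|{\rm Cov}(f(Z_i),f(Z_j))|\le|\rho_{ij}|\,{\rm Var}f(Z_1)$. By truncation, $n^{-1}\sum_if(Z_i)\to\EE f(Z_1)$ in probability for every integrable $f$. Hence $\widetilde S_F=W-\Lambda+o_P(1)$ under Assumption \ref{A2}.

{\it Reduction to one-sided tests.} Given $n$ two-sided tests, form the $2n$ one-sided tests based on $\pm Z_i$. Their correlation matrix lies in $\mathcal{C}_{2n}(\delta/2)$, and their $\xi$-values are $1/(nU_i)$ and $1/\{2n\Phi(|Z_i|)\}$. The sum of the $q$th powers of the latter tends to $0$ if $q>1$, and to $\log2$ in probability if $q=1$. This matches the change from $\log n$ to $\log(2n)$. From now on, apart from the proof of Proposition \ref{prop:log}, the $p$-values are one-sided.

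{\it Convexity.} Write $Z_j=v_j\cdot X$, with unit vectors $v_j$ and a standard Gaussian vector $X$. Let $H=-\log\Pb$ and $h=H'=\phi/\Pb$. We use the standard bounds
$$z\le h(z)\le\max(z,0)+1,\qquad 0<h'<1 .$$
Since $\xi_j=e^{H(Z_j)}/n$, every sum of positive powers of the $\xi_j$ is a log-convex function of $X$.

Ehrhard's (1983) inequality states that $A\mapsto\Phi^{-1}(\PP(X\in A))$ is concave with respect to Minkowski combinations of convex sets. Applied to the sublevel sets of a convex function $f$, it shows that
\begin{equation}\label{eq:ehr}
u\mapsto\Phi^{-1}\big(\PP(f(X)\le u)\big)\ \text{ is concave.}
\end{equation}
Equivalently, the $\Phi(g)$-quantile of $f(X)$ is a convex function of $g$.

{\it Conditioning.} For $y>1/n$, define $z(y)$ by $H(z(y))=\log(ny)$. Then $z(y)\le2\sqrt\Lambda$ for $y\le n$, and $z(y)\sim\sqrt{2\Lambda}$ for fixed $y$. Let $I$ be uniform on a set $B$ of indices and independent of $X$. Unless otherwise stated, $B=\{1,\dots,n\}$.

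For a function $Y$ of $(I,X)$, let $Y(y)$ be its value when $X$ is replaced by $X+\{z(y)-Z_I\}v_I$. This vector has the law of $X$ given $\xi_I=y$. Since $\xi_i$ has density $1/(ny^2)$ on $(1/n,\infty)$,
\begin{equation}\label{eq:palm}
\sum_{i\in B}\EE[\xi_iY_i]=\frac{|B|}n\int_{1/n}^\infty\EE\,Y_I(y)\,\frac{dy}y
\end{equation}
for nonnegative functions $Y_i$ of $X$. Also
\begin{equation}\label{eq:der}
\frac{d\log\xi_j(y)}{d\log y}=\rho_{Ij}\,\frac{h(Z_j(y))}{h(z(y))}.
\end{equation}
The event $\max_j|Z_j|\le3\sqrt\Lambda$ has probability $1-O(n^{-3})$. On it, for $y$ in a fixed compact subset of $(0,\infty)$, we have $Z_j(y)\le8\sqrt\Lambda$, so \eqref{eq:der} is at most $7$ in absolute value.

Finally, let $N=\{j:\rho_{Ij}\ge\eta\}$ and $J(y)=\sum_{j\in N}\xi_j(y)^q$. This function is strictly increasing, $J(y)\ge y^q$, and $J(1)=J_*$.

\section{The cluster theorem}

The first lemma shows that conditioning affects only the tests in $N$. Define $y_0$ by $z(y_0)=-\eta\sqrt\Lambda/2$, so that $\log(ny_0)=O(n^{-c})$.

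\begin{lemma}\label{lem:local}
There is an event $\GG$, determined by $(I,X)$, with $\PP(\GG^c)=O(n^{-c})$, on which the following hold.
\begin{enumerate}[{\normalfont(i)}]
\item $|Z_I|\le\eta\sqrt\Lambda/2$. For all $j$, $|Z_j|\le3\sqrt\Lambda$ and $|Z_j-\rho_{Ij}Z_I|\le3\{(1-\rho_{Ij}^2)\Lambda\}^{1/2}$.
\item For all $y\in[y_0,n]$, $\ \sum_{j\notin N}|\xi_j(y)-\xi_j|+\sum_{j\in N}\xi_j\le n^{-\delta/10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds with probability $1-O(n^{-c})$ by Gaussian tail bounds. Let $N'=\{j:|\rho_{Ij}|>n^{-\delta/4}\}$, which contains $N$. Assumption \ref{B} gives $\EE|N'|\le n^{1-\delta/2}$, and $\EE[\xi_j;Z_j\le3\sqrt\Lambda]\le5\Lambda/n$. By Markov's inequality we may add to $\GG$ the conditions
$$\sum_j\xi_j\le n^{\delta/8},\qquad\sum_{j\in N'}\xi_j\le n^{-3\delta/8}.$$
We have $Z_j(y)=Z_j+\rho_{Ij}s$ with $s=z(y)-Z_I\in[-\eta\sqrt\Lambda,3\sqrt\Lambda]$, and $h\le7\sqrt\Lambda$ between $Z_j$ and $Z_j(y)$. For $j\notin N'$ this gives $|\log\{\xi_j(y)/\xi_j\}|\le21\Lambda n^{-\delta/4}$, so these terms contribute $O(\Lambda n^{-\delta/8})$ to (ii). For $j\in N'\setminus N$ we have $\rho_{Ij}s\le3\eta\sqrt\Lambda$, so $\xi_j(y)\le n^{21\eta}\xi_j\le n^{\delta/8}\xi_j$. The terms in $N'$ therefore contribute $O(n^{-\delta/4})$.
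\end{proof}

The second lemma proves the cluster dichotomy inside any small set of tests. It needs no assumption on $\Sigma$.

\begin{lemma}\label{lem:small}
Fix $\beta\in(0,1)$, $q\ge1$, $K,\epsilon>0$ and $\kappa\in(0,1)$. Let $1\le|B|\le n^{1-\beta}$, and let $I$ be uniform on $B$. Put $V_\kappa=\sum_{j\in B:\,0\le\rho_{Ij}\le1-\kappa}\xi_j(1)$. Then
$$\PP\Big(\sum_{j\in B}\xi_j(1)^q\le K,\ V_\kappa\ge\epsilon\Big)\to0 .$$
\end{lemma}

\begin{proof}
Let $V=\sum_{j\in B}\xi_j$ and $w=|B|/n$, and define
$$\ell(u)=\int_{1/n}^\infty\II\{V(y)\le e^u\}\frac{dy}y,\qquad m(u)=\EE\ell(u),\qquad\tau(u)=\frac{e^u\,\PP(V>e^u)}w .$$
For $u\ge-\Lambda$ we have $0\le\ell(u)\le\Lambda+u$, because $V(y)\ge y$. By \eqref{eq:palm}, $m(u)=w^{-1}\EE[V;V\le e^u]$. Hence
\begin{equation}\label{eq:mt}
m(u)+\tau(u)=w^{-1}\EE\min(V,e^u)=\int_{-\infty}^u\tau(u')\,du'\le1+\Lambda+u,
\end{equation}
where the bound uses $\min(V,e^u)\le\sum_{j\in B}\min(\xi_j,e^u)$. Write $\nabla_Lf(u)=f(u+L)+f(u-L)-2f(u)$.

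{\it Step 1: $\tau$ is bounded, and $\ell$ is nearly concave.} By \eqref{eq:mt}, $\PP(V>n^{-\beta/2})\le(1+\Lambda)n^{-\beta/2}$. Given $I$ and $X-Z_Iv_I$, the variable $\log V$ is a convex function of the standard normal variable $Z_I$, so its sublevel sets are intervals. Let $\GG'$ be the event that the interval $\{V\le n^{-\beta/2}\}$ has Gaussian measure at least $1-n^{-\beta/4}$. By Markov's inequality, $\GG'$ fails with probability at most $(1+\Lambda)n^{-\beta/4}$. Its complement thus contributes $o(1)$ to $m(u)$ for $u\le\Lambda$.

On $\GG'$, for $u\in[-\beta\Lambda/2,\Lambda]$, the interval $\{V\le e^u\}$ contains $0$. Its right endpoint $z_+(u)$ lies in $[0,2\sqrt\Lambda]$ and is concave and nondecreasing in $u$, and
$$\ell(u)=H(z_+(u))+O(n^{-\beta/4}).$$
By concavity, $z_+$ has Lipschitz constant at most $8/(\beta\sqrt\Lambda)$ on $[-\beta\Lambda/4,\Lambda]$. Since $0<h(z_+)\le3\sqrt\Lambda$ and $h'<1$, it follows that $m(u+1)-m(u)\le C$ for $u\in[-\beta\Lambda/4,\Lambda-1]$. It also follows that, for fixed $u$ and $L$,
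\begin{equation}\label{eq:conc}
\nabla_L\ell(u)\le O(1/\Lambda)\quad\text{on }\GG'.
\end{equation}
With $k_0=\lfloor\Lambda/2\rfloor$,
$$\tau(u)\le\sum_{0\le k<k_0}e^{-k}\{m(u+k+1)-m(u+k)\}+e^{-k_0}\tau(u+k_0).$$
The last term vanishes by \eqref{eq:mt}. Thus $\limsup_n\tau(u)\le C$, with $C$ independent of $u$.

{\it Step 2: $m$ is asymptotically linear.} Fix $u$ and $L\ge1$, and let $g=\Phi^{-1}(\PP(V\le e^u))$, which tends to infinity. By \eqref{eq:ehr} applied to $\log V$, there is $d\ge0$ with $\PP(V>e^{u\pm L})\ge\Pb(g\pm d)$.

If $d\le4L/g$, then $h'<1$ gives $\Pb(g+d)\Pb(g-d)\ge e^{-d^2}\Pb(g)^2$. Hence $\tau(u+L)+\tau(u-L)\ge2e^{-d^2/2}\tau(u)$. If $d>4L/g$, then $h(z)\ge z$ gives $\Pb(g-d)\ge e^{2L}\Pb(g)$. Hence $\tau(u-L)\ge e^L\tau(u)\ge2\tau(u)$. In both cases $\nabla_L\tau(u)\ge-o(1)$.

Since $e^{-u}\tau(u)$ is monotone, every subsequence has a further subsequence along which $\tau$ converges pointwise and locally boundedly. The limit is bounded, and it is convex along every progression $u+L\mathbb{Z}$ with $L\ge1$. It is therefore constant along each such progression, and so is constant. By \eqref{eq:mt}, $\nabla_Lm(u)\to0$. Together with \eqref{eq:conc}, this gives
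\begin{equation}\label{eq:flat}
\nabla_L\ell(u)\to0\quad\text{in probability}.
\end{equation}

{\it Step 3: the case $q=1$.} Fix $K'>0$ and put $u=\log K'$. Suppose that $\GG'$ holds, $V(1)\le K'$ and $V_\kappa\ge\epsilon$. Then $\ell(u)\ge\Lambda-o(1)$, while always $\ell(u+L)\le\Lambda+u+L$.

For $y\le1$, each $j$ counted in $V_\kappa$ has $Z_j(y)\le z(K')$. On compact ranges of such $y$, its derivative \eqref{eq:der} is therefore at most $1-\kappa+o(1)$. So $V(y)\ge\epsilon y^{1-\kappa/2}$ for fixed $y<1$. For large $L$, define $y_1<1$ by $\epsilon y_1^{1-\kappa/2}=2e^{u-L}$. Then $z_+(u-L)<z(y_1)$, and so $\ell(u-L)\le\Lambda+\log y_1$. Consequently
$$\nabla_L\ell(u)\le u+L-\frac{L-u-\log(2/\epsilon)}{1-\kappa/2}+o(1),$$
which is below $-1$ for a large fixed $L$. By \eqref{eq:flat}, $\PP(V(1)\le K',V_\kappa\ge\epsilon)\to0$ for every $K'$.

{\it Step 4: general $q$.} It remains to bound $P'=\PP(\sum_{j\in B}\xi_j(1)^q\le K,\ V(1)>K')$. Use the bound $7$ on \eqref{eq:der} for $y\in[1,2]$, and then \eqref{eq:palm}. This gives
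\begin{align*}
P'\log2-o(1)&\le\frac1w\,\EE\Big[\sum_{i\in B}\xi_i\II\{1\le\xi_i\le2\};\ \sum_{j\in B}\xi_j^q\le2^{7q}K,\ V>2^{-7}K'\Big]\\
&\le2^{7q}K\,\frac{\PP(V>2^{-7}K')}w .
\end{align*}
By Step 1, $\limsup_nP'\le C/K'$. Let $K'\to\infty$.
\end{proof}

The third lemma finds a small set to which Lemma \ref{lem:small} can be applied. Its proof adapts Arora, Barak and Steurer (2015) and Steurer (2010).

\begin{lemma}\label{lem:abs}
Fix $\lambda\in(0,1]$. Let $A$ be a nonnegative $n\times n$ matrix with row sums at most one and $\sum_{i,j}A_{ij}\rho_{ij}\ge\lambda n$, where $\Sigma\in\mathcal{C}_n(\delta)$. For large $n$ there is a nonempty set $B$ with $|B|\le2n^{1-\delta/4}$ and $\sum_{i,j\in B}A_{ij}\ge c|B|$, where $c=c(\lambda,\delta)>0$.
\end{lemma}

\begin{proof}
Split each column, with sum $d_j$, into $\lceil d_j\rceil$ equal columns, each carrying the vector $v_j$. The new matrix $\widetilde A$ has at most $2n$ columns, and its row and column sums are at most one. Let $P=\widetilde A\widetilde A^{\top}$. By the Cauchy--Schwarz inequality,
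$$\tr(P\Sigma)=\sum_j\Big|\sum_i\widetilde A_{ij}v_i\Big|^2\ge\sum_j\Big(\sum_i\widetilde A_{ij}\,v_i\cdot v_j\Big)^2\ge\lambda_1n,\qquad\lambda_1=\lambda^2/2 .$$
Jensen's inequality in an eigenbasis of $P$ gives $\tr(P^k\Sigma)\ge\lambda_1^kn$. Take $k=\lfloor\delta\Lambda/\{4\log(1/\lambda_1)\}\rfloor$. Since $\tr\Sigma^2\le n^{2-\delta}$, the Cauchy--Schwarz inequality gives $\tr P^{2k}\ge\lambda_1^{2k}n^\delta\ge n^{\delta/2}$. By the power mean inequality,
$$\tr P^{2k+1}\ge n^{-1/(2k)}\tr P^{2k}\ge\frac\mu2\big(\tr P^{2k}+n^{\delta/2}\big),\qquad\mu=\lambda_1^{4/\delta}.$$
Hence some column $f$ of $P^k$ satisfies, with $g=\widetilde A^{\top}f$,
$$|g|^2\ge\frac\mu2\big(|f|^2+n^{\delta/2-1}\big).$$
The vectors $f$ and $g$ are nonnegative, and each has sum at most one. Put $E=|f|^2+|g|^2$, so that $(\mu/2)n^{\delta/2-1}\le E\le4|g|^2/\mu$. We have
$$|g|^4=\Big(\sum_{i,j}\widetilde A_{ij}f_ig_j\Big)^2\le E\sum_{i,j}\widetilde A_{ij}\min(f_i^2,g_j^2).$$
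For $t>0$, let
$$e(t)=\sum_{i,j}\widetilde A_{ij}\II\{f_i^2>t,\,g_j^2>t\},\qquad s(t)=\#\{i:f_i^2>t\}+\#\{j:g_j^2>t\}.$$
Then $\int_0^\infty e\ge\mu^2E/16$, $\int_0^\infty s=E$, and $e\le s$. With $\sqrt{t_0}=n^{\delta/4-1}$ we have $\int_0^{t_0}s\le2\sqrt{t_0}=o(E)$. So some $t>t_0$ has $e(t)>\mu^2s(t)/32$, and $s(t)\le2/\sqrt{t_0}$. Take $B$ to be the set of original indices of the rows and columns counted by $s(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cluster}]
If the claim fails, then $\EE[J_\kappa;\,J_*\le K,\,\GG]\ge c$ along a subsequence. Define
$$A_{ij}=K^{-1}\,\EE\big[\xi_j(1)^q\,\II\{J_*\le K\}\,\II_\GG\ \big|\ I=i\big]\ \II\{\eta\le\rho_{ij}\le1-\kappa\}.$$
The row sums are at most one, and $\sum A_{ij}\rho_{ij}\ge c\eta n/K$. Take $B$ from Lemma \ref{lem:abs}, and now let $I$ be uniform on $B$. The variable
$$K^{-1}\,\II\{J_*\le K\}\,\II_\GG\sum_{j\in B:\ \eta\le\rho_{Ij}\le1-\kappa}\xi_j(1)^q$$
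lies in $[0,1]$ and has mean at least some $c'>0$. It is therefore at least $c'/2$ with probability at least $c'/2$.

On that event, $V_\kappa\ge(Kc'/2)^{1/q}$. Moreover, Lemma \ref{lem:local}(ii) gives $\sum_{j\in B\setminus N}\xi_j(1)\le\sum_{j\in B}\xi_j+n^{-\delta/10}$, and the right side is $o_P(1)$ by \eqref{eq:mt}. So, after removing an event of probability $o(1)$, we also have $\sum_{j\in B}\xi_j(1)^q\le K+1$. This contradicts Lemma \ref{lem:small} with $\beta=\delta/5$.
\end{proof}

\begin{lemma}\label{lem:scale}
For fixed $K$ and $y>0$, $\ \II\{J_*\le K\}\sum_{j\in N}|\xi_j(y)^q-y^q\xi_j(1)^q|\to0$ in probability. In particular, $J(y)=y^qJ_*+o_P(1)$ on $\{J_*\le K\}$.
\end{lemma}

\begin{proof}
Work on $\GG\cap\{J_*\le K\}$. The terms with $\rho_{Ij}\le1-\kappa$ contribute $o_P(1)$, by Theorem \ref{thm:cluster} and the bound $7$ on \eqref{eq:der}. For the other terms, Lemma \ref{lem:local}(i) gives $Z_j(y')=z(y')\{1+O(\sqrt\kappa)\}$ for $y'$ between $1$ and $y$. Their derivatives \eqref{eq:der} thus equal $1+O(\sqrt\kappa)+o(1)$. Let $n\to\infty$ and then $\kappa\to0$.
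\end{proof}

\section{The main theorems}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Here $q>1$. The sequence $W$ is tight, because $\PP(\max_j\xi_j>K)\le1/K$ and $\EE\sum_j\xi_j^q\II\{\xi_j\le K\}\le K^{q-1}/(q-1)$.

Let $\chi_0(w)=(1+w)^{\gamma/2-1}$. Call a function $\chi$ on $[0,\infty)$ {\it admissible} if $\chi(w)$ and $w\chi(w)$ are Lipschitz and $|\chi|\le C\chi_0$. For such $\chi$, put
$$\mathcal{A}\chi(w)=\int_0^\infty y^{q-2}\chi(w+y^q)\,dy .$$
This function is bounded and continuous.

{\it Step 1: an identity.} Draw $m$ standard Gaussian vectors independently of $(I,X)$. Divide the tests into $k=2^m$ cells according to the signs of the inner products of $v_j$ with these vectors. Tests $i$ and $j$ share a cell with probability $(1-\pi^{-1}\arccos\rho_{ij})^m$. Let $b(i)$ be the cell of $i$, and define
$$W_b=k^q\sum_{j:\,b(j)=b}\xi_j^q,\qquad M(\chi)=\frac1k\sum_bW_b\,\chi(W_b).$$
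Let $Y$ be a fixed bounded Lipschitz function of $(W,M(\chi))$. By \eqref{eq:palm},
$$\EE[M(\chi)Y]=\int_{k/n}^\infty y^{q-2}\,\EE\big[\chi\big(W_{b(I)}(y/k)\big)\,Y(y/k)\big]\,dy .$$
The integrand is bounded by the integrable function $Cy^{q-2}\chi_0(y^q)$, so it suffices to consider fixed $y$.

On $\{J_*\le K\}$, the conditioning adds $y^qJ_*$ to $W_{b(I)}$ and leaves the other $W_b$ unchanged, up to $o_P(1)$. This follows from Lemmas \ref{lem:local} and \ref{lem:scale} and Theorem \ref{thm:cluster}, since a test with $\rho_{Ij}>1-\kappa$ is separated from $I$ with probability $O(m\sqrt\kappa)$ and $\kappa$ is arbitrary. In particular, $Y(y/k)-Y=O(1/k)+o_P(1)$ there.

On $\GG\cap\{J_*>K\}$, both $W_{b(I)}+y^qJ_*$ and $W_{b(I)}(y/k)$ tend to infinity in probability as $K\to\infty$, provided the mass of a large cluster does not avoid the cell of $I$. To verify this proviso, fix $k$, $y$ and $K_1$, put $y'=y/k$, and let
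$$P'=\PP\big(\GG,\ J_*>K,\ W_{b(I)}(y')\le K_1\big).$$
By the bound $7$ on \eqref{eq:der}, on this event $W(x)>cK$ and $W_{b(I)}(x)\le2^{7q}K_1$ for all $x\in[y',2y']$. Thus \eqref{eq:palm} gives
$$P'\log2\le\EE\Big[\sum_i\xi_i\,\II\{y'\le\xi_i\le2y',\ W_{b(i)}\le2^{7q}K_1\};\ W>cK\Big]\le C\,\PP(W>cK),$$
because each of the $k$ cells contributes a bounded amount to the sum. Here $c$ and $C$ do not depend on $K$. Since $W$ is tight, $\limsup_nP'\to0$ as $K\to\infty$, as required. As $\chi$ vanishes at infinity, the event $\{J_*>K\}$ is negligible for both expressions.

Rescaling $y$ by $J_*^{\gamma}$, we conclude that
\begin{equation}\label{eq:mecke}
\EE[M(\chi)Y]\approx\EE\big[Y\,J_*^{\gamma-1}\,\mathcal{A}\chi(W_{b(I)})\big],
\end{equation}
where $\approx$ means that the difference vanishes as $n\to\infty$ and then $k\to\infty$. For $Y=1$ the second limit is not needed. Taking $k=1$ gives
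\begin{equation}\label{eq:mecke1}
\EE[W\chi(W)]=\EE\big[J_*^{\gamma-1}\mathcal{A}\chi(W)\big]+o(1).
\end{equation}

{\it Step 2: concentration of $M(\chi)$.} Limits in this step are iterated as in \eqref{eq:mecke}. Let $a_0=\mathcal{A}\chi_0(0)$, so that $J_*^{\gamma-1}\mathcal{A}\chi_0\le a_0$. Take $Y\in[0,1]$ equal to $0$ when $M(\chi_0)\le a_0+1$ and to $1$ when $M(\chi_0)\ge a_0+2$. Then \eqref{eq:mecke} gives $(a_0+1)\EE Y\le a_0\EE Y+o(1)$. Hence $\PP(M(\chi_0)\ge a_0+2)\to0$.

Let $\chi$ be smooth with compact support in $(0,\infty)$. Write $e^u\chi(e^u)=\psi_1(u)-\psi_2(u)$, where each $\psi_i$ is convex, nondecreasing, zero near $-\infty$, and of at most linear growth. Given the cells, $f_i=k^{-1}\sum_b\psi_i(\log W_b)$ is a convex function of $X$, and $0\le f_i\le CM(\chi_0)$. So $f_i$ is bounded by a constant with probability tending to one.

By \eqref{eq:ehr}, the conditional $\Phi(g)$-quantile of $f_i$ is convex and nondecreasing in $g$. With probability tending to one it is bounded on a half-line $(-\infty,g_0]$ with $g_0\to\infty$. Its slope on compact sets then tends to zero. Thus $f_i$ differs from its conditional median by $o_P(1)$. Since $M(\chi)=f_1-f_2$ is bounded and $W$ is independent of the cells,
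$${\rm Cov}\big(M(\chi),e^{-\lambda W}\big)\approx0\qquad(\lambda>0).$$

{\it Step 3: the stable limit.} Apply \eqref{eq:mecke} with $Y=e^{-\lambda W}$ and with $Y=1$. Step 2 gives
$${\rm Cov}\big(J_*^{\gamma-1}\mathcal{A}\chi(W_{b(I)}),\,e^{-\lambda W}\big)\approx0 .$$
Because $r(\Sigma)\to0$, the expected proportion of tests in the cell of $I$ tends to $1/k$. That cell is independent of $X$, so
$$\limsup_n\ \EE\sum_{j:\,b(j)=b(I)}\min\{(k\xi_j)^q,(k\xi_j)^{1/2}\}\le\int_0^\infty\min(y^q,y^{1/2})\,\frac{dy}{y^2}<\infty .$$
Thus $W_{b(I)}$ is tight in the iterated limit. Choose a smooth $\chi_1$ with compact support in $(0,\infty)$ and $\mathcal{A}\chi_1(0)=1$, and take $\chi(w)=a^{\gamma-1}\chi_1(w/a)$. Then $\mathcal{A}\chi(w)=\mathcal{A}\chi_1(w/a)$. Letting $a\to\infty$ gives ${\rm Cov}(J_*^{\gamma-1},e^{-\lambda W})\to0$.

Pass to a subsequence along which $\EE J_*^{\gamma-1}\to\theta_\gamma\in[0,1]$ and $W$ converges in distribution. Let $\varphi$ be the Laplace transform of the limit. Equation \eqref{eq:mecke1} with $\chi(w)=e^{-\lambda w}$ gives
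$$-\varphi'(\lambda)=\theta_\gamma\,\gamma\,\Gamma(1-\gamma)\,\lambda^{\gamma-1}\varphi(\lambda).$$
Hence $\varphi(\lambda)=\exp\{-\theta_\gamma\Gamma(1-\gamma)\lambda^\gamma\}$, which proves (i).

{\it Step 4: the maximum.} Along a diagonal subsequence, $\|\xi\|_q\Rightarrow\theta_{1/q}\|\zeta\|_q$ for all integers $q\ge2$. Choose values $q\to\infty$ along which $\theta_{1/q}$ converges, to $\theta$ say. For $q>2$,
$$0\le\|\xi\|_q-\|\xi\|_\infty\le\|\xi\|_2\sup_{0\le x\le1}(x^{1-2/q}-x).$$
The supremum tends to zero and $\|\xi\|_2$ is tight. Therefore $\max_j\xi_j\Rightarrow\theta\zeta_1$. Since $1/\zeta_1$ is standard exponential, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
It suffices to show that $\limsup\PP(\widetilde S_F>t)\le\PP(L_\gamma>t)$ for each $t$. Uniformity in $t$ then follows from monotonicity and the continuity of $\overline G_\gamma$. The matching lower bounds hold because the identity matrix belongs to $\mathcal{C}_n(\delta)$. For $\gamma<1$ the claim follows from Theorem \ref{thm:limit}.

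Let $\gamma=1$, $L=L_1$ and $\widetilde W=W-\Lambda$. Let $\psi$ be smooth, nondecreasing and nonconstant, with $\psi'$ of compact support. We show that $\limsup\EE\psi(\widetilde W)\le\EE\psi(L)$.

{\it Step 1: a Stein equation.} Define
$$\mathcal{L}\chi(s)=s\chi(s)-\int_0^\infty\big\{\chi(s+x)-\chi(s)\II\{x\le1\}\big\}\frac{dx}x .$$
The Mecke formula for the Poisson points above $\epsilon$, followed by $\epsilon\to0$, gives $\EE\mathcal{L}g(L)=0$ for smooth $g$ of compact support. For $a\in(0,1)$, put
$$Y_a=as+(1-a)L+a\log a+(1-a)\log(1-a),\qquad\chi_a(s)=\EE\psi'(Y_a).$$
Apply the identity to $g(L)=\psi'(Y_a)$ and substitute $(1-a)x=ax'$. This gives
$$\EE[L\psi'(Y_a)]=s\chi_a(s)-\mathcal{L}\chi_a(s)+\chi_a(s)\log\frac a{1-a}.$$
Therefore $\frac d{da}\EE\psi(Y_a)=\mathcal{L}\chi_a(s)$, and $\chi=\int_0^1\chi_a\,da$ satisfies
\begin{equation}\label{eq:stein}
\mathcal{L}\chi(s)=\psi(s)-\EE\psi(L).
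\end{equation}

The function $\chi$ is Lipschitz. It is strictly positive, because $L$ has a positive density. If $|L|\le|s|^{1/2}$ and $|s|\ge1$, then $\psi'(Y_a)\ne0$ forces $a\le C|s|^{-1/2}$. Since $\PP(|L|>|s|^{1/2})\le C|s|^{-1/2}$, we get $\chi(s)\le C(1+|s|)^{-1/2}$. Put
$$k(s,x)=\chi(s+x)-\chi(s)\II\{x\le1\},\qquad R(s)=\int_0^\infty|k(s,x)|\frac{dx}x .$$
For $x_1<1<x_2$, the range $x<x_1$ contributes $O(x_1)$ to $R(s)$. The range $x>x_2$ contributes $O(x_2^{-1/4})$, by H\"older's inequality and $\int\chi^4<\infty$. Both bounds are uniform in $s$. Hence $R$ is bounded and $R(s)\to0$ as $|s|\to\infty$.

{\it Step 2: the effect of dependence.} By \eqref{eq:palm},
$$\EE[W\chi(\widetilde W)]=\int_{1/n}^\infty\EE\chi\big(W(y)-\Lambda\big)\frac{dy}y .$$
The range $y<y_0$ contributes $O(n^{-c})$. The range $y>n$ contributes $O(n^{-1/2})$, since $W(y)\ge y$. On the remaining range, Lemma \ref{lem:local} lets us restrict to $\GG$ and replace $W(y)$ by $W+J(y)$, at a cost $O(\Lambda n^{-c})$.

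On $\GG$ we have $z(y_0)\le Z_I$, so $J(y_0)\le n^{-\delta/10}$. Define $D$ by $J(e^{-D})=1$. Then $D\ge0$, because $J(y)\ge y$, and
$$\int_{y_0}^n\II\{J(y)\le1\}\frac{dy}y=\Lambda-D+O(n^{-c}).$$
The function $\log J$ is convex in $z=z(y)$. If $J(y)\ge n^{-\delta/20}$ and $y\le n$, it has risen by at least $\delta\Lambda/20$ over a distance of at most $3\sqrt\Lambda$. Its slope there is thus at least $\delta\sqrt\Lambda/60$. Since $d\log y/dz=h(z)\le3\sqrt\Lambda$, the function
$$\sigma(x)=\frac{d\log y}{d\log J}\Big|_{J(y)=x},\qquad n^{-\delta/20}\le x\le J(n),$$
satisfies $0\le\sigma\le C_0=180/\delta$. Set $\sigma=0$ elsewhere. The values of $y$ with $J(y)<n^{-\delta/20}$ contribute $O(\Lambda n^{-\delta/20})$ to $\int k(s,J(y))\,dy/y$. Changing variables and using \eqref{eq:stein}, we obtain
\begin{equation}\label{eq:key}
\EE\psi(\widetilde W)-\EE\psi(L)=\EE\Big[-D\chi(\widetilde W)+\int_0^\infty k(\widetilde W,x)\{\sigma(x)-1\}\frac{dx}x\,;\ \GG\Big]+o(1).
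\end{equation}

{\it Step 3: large and bounded clusters.} Fix $\epsilon>0$. Since $\chi$ is positive and continuous and $R$ is bounded and vanishes at infinity, there is $D_0$ with $C_0R(s)\le\epsilon+D_0\chi(s)$ for all $s$. On $\{D>D_0\}$, the expression inside the expectation in \eqref{eq:key} is therefore at most $\epsilon$.

On $\GG\cap\{D\le D_0\}$, the bound $7$ on \eqref{eq:der} gives $J_*\le e^{7D_0}$. By Lemma \ref{lem:scale} and monotonicity, $J(y)=yJ_*+o_P(1)$ there, uniformly on compact subsets of $(0,\infty)$. The inverse function then satisfies $y(x)=x/J_*+o_P(1)$ in the same sense. Hence, for fixed $x_1<1<x_2$,
$$\int_{x_1}^x\{\sigma(x')-1\}\frac{dx'}{x'}=\log\frac{y(x)}{y(x_1)}-\log\frac x{x_1}=o_P(1)$$
uniformly in $x\in[x_1,x_2]$. The functions $k(s,\cdot)$ are uniformly bounded and of uniformly bounded variation on this interval. Integration by parts shows that $[x_1,x_2]$ contributes $o_P(1)$ to the integral in \eqref{eq:key}. The remaining range contributes $O(x_1+x_2^{-1/4})$, which can be made arbitrarily small. The integral is bounded, and $-D\chi\le0$. So this event contributes at most $o(1)$ to \eqref{eq:key}.

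Thus $\limsup\EE\psi(\widetilde W)\le\EE\psi(L)+\epsilon$ for every $\epsilon>0$. Letting $\psi$ approximate the indicator of $(t,\infty)$ from above completes the proof.
\end{proof}

\section{The counterexamples}

Let $(Z,Y)$ be a test statistic and its block factor in \eqref{eq:block}, and let $\phi_{1-\rho}$ be the $N(0,1-\rho)$ density. For $\mu(y)=\EE[f(Z)\mid Y=y]$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\mu(y)\phi(y)=\int f(z)\phi(z)\,\phi_{1-\rho}(y-\sqrt\rho\,z)\,dz .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:cauchy}]
Let $f(z)=\cot(\pi\Pb(z))$. This function is odd and increasing, $|f(z)|\phi(z)\le C(1+|z|)$, and $f(z)\phi(z)\sim z/\pi$ as $z\to\infty$. By \eqref{eq:bayes}, $\mu(y)\phi(y)\sim y/(\pi\rho)$, that is, $\mu(y)\sim1/\{\pi\rho\Pb(y)\}$. So $\mu(Y)$ is symmetric with $\PP(\mu(Y)>t)\sim1/(\pi\rho t)$. Hence $k^{-1}\sum_l\mu(Y_l)$ has the stated limit.

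It remains to show that $n^{-1}\sum_if(Z_i)-k^{-1}\sum_l\mu(Y_l)=o_P(1)$. Choose $a<1$ and $\delta'$ with $\delta<\delta'<a\rho$. Put $z_n=\sqrt{2a\Lambda}$ and $y_n=\sqrt{2\delta'\Lambda}$. Given the factors, the average of $f(Z_i)\II\{|Z_i|\le z_n\}$ has a conditional variance whose mean is at most $n^{a-1+o(1)}$. Since $k=n^{\delta+o(1)}$, we have $\max_l|Y_l|\le y_n$ with probability tending to one. Finally,
$$\EE\big[|f(Z)|;\ |Z|>z_n,\ |Y|\le y_n\big]\le C\int_{z_n}^\infty(1+z)\,\Pb(\sqrt\rho\,z-y_n)\,dz\to0 .$$
This controls both the remaining part of the average and its conditional mean.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
We may assume $A\ge72$, so that $\epsilon=(2A)^{-1/2}\le1/12$. Take
$$k=\lceil2(\log m)^A\rceil,\qquad b=\Pb^{-1}(1/k),\qquad T=\Pb^{-1}(1/n),\qquad\sqrt\rho=(1-\epsilon)b/T.$$
Then $b^2\sim2A\log\Lambda$ and $\rho\to0$. Let $f=\min(1/\Pb,n)$ and $g=\mu\phi$. The function $f\phi=\min(h,n\phi)$ is log-concave, because $(\log h)'=h(z)-z$ is decreasing, and it has integral $\Lambda+1$. By \eqref{eq:bayes}, $g$ has the same two properties.

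For fixed $x>0$,
$$\log g(xb)=\log\Lambda-\tfrac12b^2\max(x-1+\epsilon,0)^2+o(b^2).$$
For the upper bound, note that $f\phi$ has mass at most $e^{-T}$ beyond $T+1$. For the lower bound, integrate \eqref{eq:bayes} over the interval of length $T/b$ that ends at $T\min\{1,x/(1-\epsilon)\}$.

When concave functions converge to a differentiable limit, their derivatives converge locally uniformly. Hence
$$(\log g)'\ge-\tfrac32\epsilon b\ \text{ on }(-\infty,b+1],\qquad(\log g)'\le-\tfrac12\epsilon b\ \text{ on }[b,\infty).$$
Put $\Delta=g(b)/b=\Lambda^{1/2+o(1)}$ and $M=k^{-1}\sum_l\mu(Y_l)\II\{Y_l\le b\}$. Then $\EE M\ge\Lambda-2\Delta/\epsilon$. On $[b/2,b]$ the logarithmic derivative of $g^2/\phi$ is at least $b/4$. Since $\mu$ is increasing and $k\phi(b)\ge b$,
$${\rm Var}\,M\le\frac1k\int_{-\infty}^b\frac{g^2}\phi\le4\Delta^2+\frac{(\Lambda+1)\mu(b/2)}k\le4\Delta^2+\frac{C\Lambda^2e^{b^2/8}}k\le5\Delta^2 .$$
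For large fixed $x$, Chebyshev's inequality gives $\PP(M<\Lambda-\Delta e^{7x/8}/4)\le Ce^{-7x/4}$.

On the other hand, $\PP(\max_lY_l>b+x/b)\to1-\exp(-e^{-x})\ge e^{-x}/2$. On this event, a block omitted from $M$ contributes at least
$$\mu(b+x/b)/k\ge\{1-o(1)\}\,\Delta e^{7x/8}.$$
Also $n^{-1}\sum_if(Z_i)=k^{-1}\sum_l\mu(Y_l)+O_P(1)$, because $\EE f(Z)^2\le2n$. For a large fixed $x$ we conclude that $S_F>\Lambda+\Delta$ with probability at least $e^{-x}/4$. This proves the one-sided case.

For two-sided $p$-values, $1/U_i\ge\{f(Z_i)+f(-Z_i)\}/2-1$. Applying the Chebyshev bound also to $(-Z_i)$ gives the same conclusion.
\end{proof}

\end{document}
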